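# Softmax Exploitability Descent Converges with Two Actions and Can Stay Almost Maximally Exploitable with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploitability descent (ED) trains a policy by gradient ascent against a best-responding opponent. The version used in experiments combines softmax policies with counterfactual values, and its convergence to equilibrium was left open. We show that it can fail almost completely. For every $\epsilon>0$ we construct a two-player zero-sum perfect-recall game, with utilities in $[0,1]$ and at most three actions per information state, in which *every* iterate has exploitability at least $1-\epsilon$. A single game defeats all learning-rate schedules below a given bound, all initial logits below a given bound, and all tie-breaking rules. Three actions is the exact threshold: with two actions per state, the last iterate converges at rate $O(\log T/\sqrt T)$. Splitting each softmax into binary choices therefore repairs the algorithm in every game.

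## 1 Introduction

The standard guarantees for solving imperfect information games, such as that of counterfactual regret minimization (CFR) [Zinkevich *et al.*, 2007], concern an average of past policies. Averages are awkward to maintain when the policy is a neural network. Building on CFR against a best response [Johanson *et al.*, 2012], Lockhart *et al.* [2019] proposed exploitability descent, which keeps one policy and repeatedly improves it against its worst-case opponent.

They proved that the best iterate converges when counterfactual values are combined with Euclidean projection. Their reported experiments use softmax policy gradients instead, since that form extends to neural networks. For this algorithm, TabularED($q^c$, softmax), they obtained no exploitability bound.

There were good reasons to expect convergence. The worst-case value is concave in the sequence form, and counterfactual values keep training states that the learner itself avoids. In Markov decision processes with full state coverage, softmax policy gradient converges globally [Agarwal *et al.*, 2021; Mei *et al.*, 2020], although it can be exponentially slow [Li *et al.*, 2021]. Regularized policy gradient methods converge in extensive-form games [Liu *et al.*, 2024; Kalogiannis and Farina, 2025].

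In this paper we settle the question. Softmax ED can lose almost the entire utility range forever, with exact values, exact best responses and arbitrarily small learning rates. It converges if the same decisions are presented as sequences of binary choices. Two strategically equivalent descriptions of one game can thus produce opposite outcomes.

The closest earlier observation is due to Hennes *et al.* [2020]. Against a scripted opponent in matching pennies, they measured roughly $\sqrt T$ regret for softmax policy gradient, and linear regret once a dominated third action was added. Large regret against a scripted opponent does not imply failure against best responses. Indeed, we show that the best iterate of ED converges in every matrix game. Kitamura *et al.* [2026] give counterexamples for projected subgradient methods in robust Markov decision processes. Our obstruction is of another kind, since projected ED solves our game.

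## 2 Background and Terminology

We consider finite two-player zero-sum **extensive-form games** with **perfect recall**. Player 1 receives utility in $[0,1]$, has information states $s\in\mathcal S$, and acts at most $H$ times in any history. In ED each player trains against a separate best responder, so it suffices to study player 1.

Let $v(\pi,\beta)$ be the expected utility of policy $\pi$ against an opponent policy $\beta$. The **worst-case value** and **exploitability** of $\pi$ are
$$f(\pi)=\min_\beta v(\pi,\beta),\qquad \operatorname{expl}(\pi)=\max_{\pi'}f(\pi')-f(\pi).$$
A minimizing $\beta$ is a **best response**. NashConv is the sum of the two players' exploitabilities.

The **realization plan** $x$ of $\pi$ assigns to $s$ the product $x(s)$ of player 1's action probabilities on the way to $s$. We put $x(s,a)=x(s)\pi(s,a)$.

Let $\eta_{-1}(h)$ be the contribution of chance and the opponent to the probability of history $h$. Let $q(h,a)$ be the expected utility after action $a$ at $h$. The **counterfactual value** and **counterfactual regret** are
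$$q^c(s,a)=\sum_{h\in s}\eta_{-1}(h)\,q(h,a),\qquad r(s,a)=q^c(s,a)-\sum_{a'}\pi(s,a')q^c(s,a').$$
We use the standard identity behind CFR. If $r$ is computed at $(\pi,\beta)$ and $\pi'$ has realization plan $x'$, then
$$v(\pi',\beta)-v(\pi,\beta)=\sum_s x'(s)\sum_a\pi'(s,a)\,r(s,a).\tag{1}$$

## 3 Softmax Exploitability Descent

### 3.1 Tabular ED with Counterfactual Values

TabularED($q^c$, softmax), which we call **softmax ED**, keeps logits $\theta_{s,a}$ and plays $\pi(s,a)\propto e^{\theta_{s,a}}$. On iteration $t=1,2,\dots$ it computes a best response $\beta^t$ to $\pi^t$ and the regrets $r^t$ at $(\pi^t,\beta^t)$. It then sets
$$\theta^{t+1}_{s,a}=\theta^t_{s,a}+\alpha^t\,\pi^t(s,a)\,r^t(s,a).\tag{2}$$
This is the update of [Lockhart *et al.*, 2019, Section 3.2] with the softmax Jacobian written out. It preserves the sum of the logits at each state.

### 3.2 Tabular ED with Binary Splits

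Replace a choice among $A$ actions by a balanced tree of $A-1$ binary choices, as in hierarchical softmax [Morin and Bengio, 2005]. The opponent observes nothing new, so the attainable policies and their exploitabilities are unchanged. **Split ED** is update (2) in the resulting game.

### 3.3 Convergence Analyses

Proofs are deferred to Appendix A.

**Case: three actions.** Our main result is the following.

**Theorem 1.** *For all $\epsilon,R,\bar\alpha>0$ there is a finite two-player zero-sum perfect-recall game, with utilities in $[0,1]$ and at most three actions per information state, that has the following property. For all initial logits with $\|\theta^1\|_\infty\le R$, all learning rates $\alpha^t\in(0,\bar\alpha]$, and all choices of pure or mixed best responses, softmax ED satisfies*
$$\operatorname{expl}(\pi^t)\ge1-\epsilon\qquad\text{for every }t\ge1 .$$

The theorem covers uniform initialization and constant, decaying or adaptively chosen scalar learning rates. Neither tracking the best iterate nor restarting within the same bounds can help.

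**Case: two actions.** Here the current policy converges, with no projection, regularization or averaging.

**Theorem 2.** *Suppose player 1 has at most two actions at each information state. With $\theta^1=0$ and $\alpha^t=t^{-1/2}$, softmax ED satisfies, for every $T\ge1$,*
$$\operatorname{expl}(\pi^T)\le(|\mathcal S|+3H)\,\frac{1+\ln T}{\sqrt T}.$$

**Corollary 1.** *In any game with at most $A\ge2$ actions per state, split ED with these parameters satisfies*
$$\operatorname{expl}(\pi^T)\le\big(|\mathcal S|(A-1)+3H\lceil\log_2A\rceil\big)\frac{1+\ln T}{\sqrt T}.$$

**Case: one information state.** The failure in Theorem 1 cannot occur in a matrix game.

**Proposition 1.** *Suppose player 1 has a single information state, with any number of actions. If $\alpha^t\le1$, $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$, then $\liminf_t\operatorname{expl}(\pi^t)=0$.*

## 4 The Counterexample

### 4.1 The Domain

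Fix $\epsilon\le1/4$ and $R$. We build a game in which exploitability stays at least $1-3\epsilon$ for all sufficiently small learning rates. Appendix A.1 removes the smallness requirement.

Put
$$\gamma=\frac{\epsilon}{6(1-\epsilon)},\qquad\delta=10^{-10}\gamma^2,\qquad\psi(d)=d+\sinh d,\qquad M=100\,(1+\psi(2R)).$$
Define $\varphi\in(0,1)$ by $\psi\big(\ln\frac{\varphi}{1-\varphi}\big)=-M$. The large parameters $n,K,\Lambda,L,m$ will be chosen in that order. Let $\mu=n^{-2}$ and $N=n^3$.

Player 1 has four kinds of information states.

- There are three **switches** $i=1,2,3$, indexed cyclically, with actions $+,-,\star$. Their probabilities are $x_{i+},x_{i-},z_i$.
- Each of the six actions $(i,\pm)$ is followed by $N$ parallel **cells**, with actions $1,2,3$.
- Each of $(1,-),(2,+),(3,+)$ is also followed by $L$ parallel **timers**, with actions $1,2$.
- The **lock** is a separate chain of $m$ stop-or-continue decisions. The probability of continuing at all of them is $z_0$.

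Let $\sigma_i$ be the affine function of $x_{i+}$ that equals $-1$ at $\delta$ and $1$ at $2/3$. Define
$$b_i=(2\sigma_i-\sigma_{i-1}-\sigma_{i+1})+100(\sigma_{i+1}-\sigma_{i-1}).$$
Each $b_i$ is linear in $x$, and $\sum_ib_i=0$. Writing $[u]_+=\max(u,0)$ for a **hinge**, define the penalty
$$\begin{aligned}\Phi(x)={}&\sum_{i,\pm}\ \sum_{\text{cells after }(i,\pm)}\Big(3x_3+[x_1-2x_2\pm\mu b_i]_++[\tfrac32x_2-x_1]_+\Big)\\&+K\sum_i\Big([\delta x_{i-}-(1-\delta)x_{i+}]_++[\tfrac13x_{i+}-\tfrac23x_{i-}]_+\Big)\\&+\frac1L\sum_{\text{timers}}[(1-\varphi)x_1-\varphi x_2]_+ .\end{aligned}$$
Here $x_1,x_2,x_3$ are the realization probabilities of the actions at the state being summed over. We call the hinges on the second line **walls**.

For a subset $\omega$ of the hinges, let $\Phi_\omega$ be the linear function obtained by replacing each hinge in $\omega$ by its argument and deleting the other hinges. Write $\Phi_\omega(s,a)$ for its coefficient of $x(s,a)$.

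The game is played as follows. Player 2 privately chooses $j\in\{0,1,2,3\}$ and $\omega$, using binary moves. Chance then privately selects one of two branches.

- **Prize branch** (probability $1-\epsilon$). Player 1 acts at switch $j$, or at the lock if $j=0$, and the game ends. Playing $\star$ or passing the lock pays 1. Anything else pays 0.
- **Penalty branch** (probability $\epsilon$). Player 1 acts at a uniformly random switch. Action $\star$ ends the game and pays 0. After $+$ or $-$, chance chooses uniformly among ending the game, visiting a uniformly random following cell, and visiting a uniformly random following timer if there are any. The game ends after that visit. A terminal history with chance probability $\eta$ and last action $(s,a)$, where $a\neq\star$, pays
$$\frac12-\frac{(1-\epsilon)\,\Phi_\omega(s,a)}{\Lambda\eta}.$$

Player 1 observes only the states visited and their own actions, so the game has perfect recall. All utilities lie in $[0,1]$ once $\Lambda$ exceeds a bound independent of $L$ and $m$. The expected utility is
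$$\frac\epsilon2+\frac{1-\epsilon}{\Lambda}\Big(\Lambda z_j-\gamma\Lambda\sum_{i=1}^3z_i-\Phi_\omega(x)\Big).\tag{3}$$

Always playing $\star$ and passing the lock guarantees at least $1-\epsilon$. On the other hand, $f(\pi)\le\min_jz_j+\epsilon$. Hence
$$\operatorname{expl}(\pi)\ge1-2\epsilon-\min_{0\le j\le3}z_j.\tag{4}$$

### 4.2 Why ED Fails

At a three-action state, the geometric mean of the first two probabilities multiplies both the probability of the third action and the speed at which that action is learned. Call a switch *low* when $x_{i+}\approx\delta$, so that this mean is tiny.

The best responder offers the prize where $\star$ is least likely. At that switch, learning is almost frozen. At a switch that is not low, $\star$ pays only the small cost $\gamma$, and is unlearned at full speed. If the switches take turns being low, all three $z_i$ tend to zero.

The cells make them take turns. Each cell slowly unlearns its dominated third action, at a speed that the opponent modulates through $b_i$. Counterfactual weighting keeps this going however rarely player 1 visits the cell. The remaining probability of the dominated action records the integral of the signal, and each switch moves toward the side with the better cells.

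As a result, the switches simulate fictitious play in a cyclic auxiliary game. The lengthening cycles are in the spirit of Shapley [1964], and the ring of switches resembles the oscillators of Glass and Pasternack [1978]. The timers start the oscillation, and the lock withholds the prize until it is established.

### 4.3 Discussion

The example is very large and uses exact relations among its utilities. It rules out a general guarantee, but does not predict behavior on benchmarks such as Leduc poker. Since a table is a linear model on one-hot features, it also rules out a guarantee for unregularized ED with function approximation that rests on expressiveness alone. It does not cover weight decay, which Lockhart *et al.* use in their neural experiments.

## 5 Conclusion

Softmax ED is not a sound algorithm for zero-sum extensive-form games. Three actions per state suffice to keep every iterate almost maximally exploitable, while two actions guarantee last-iterate convergence at a polynomial rate. Binary splitting transfers that guarantee to all games. It remains open whether the unsplit algorithm converges for generic utilities, and which function approximators preserve the guarantee for split ED.

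# Appendices

## A Proofs

### A.1 Three Actions

#### Conventions

**Small steps.** It suffices to treat learning rates below a threshold that depends on the game. To allow all $\alpha^t\le\bar\alpha$, begin with a public chance move that selects one of $J$ copies of the game uniformly. Each copy then runs ED with learning rates $\alpha^t/J$, and exploitability is the average over copies.

We may also assume $\sum_t\alpha^t=\infty$, since any finite run extends to such a run. We center the logits at each state, so they sum to zero and start in $[-2R,2R]$.

**Values.** Subtracting $1/2$ throughout the penalty branch changes no regret. We absorb the factor $(1-\epsilon)/\Lambda$ in (3) into the learning rate. Then
$$r(s,a)=Q(s,a)-V(s),\qquad V(s)=\sum_a\pi(s,a)Q(s,a).$$
Here $Q(s,a)$ is the coefficient of $x(s,a)$ in the parenthesis of (3), averaged over the best response, plus the sum of $V$ over the states directly following $(s,a)$.

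Let $\lambda_j$ be the probability that the best response chooses $j$. It is positive only if $z_j$ is minimal. Each hinge belongs to $\omega$ with probability 1 if its argument is positive, and with probability 0 if its argument is negative. We use nothing else about the best response.

**Time.** Place iterate $t$ at time $\tau=\sum_{t'<t}\alpha^{t'}$ and interpolate the logits linearly. Dots denote derivatives in $\tau$, with right-hand sides evaluated at the latest iterate. We take steps so small that neither time nor any logit changes by more than $\mu^3$ in one step. Within a step, probabilities therefore change by a factor $1+O(\mu^3)$.

**Constants.** Constants in $O(\cdot)$, and positive constants $c,C$, depend only on $\epsilon$ and $R$. We take $n$ large relative to them. A time is **late** if it exceeds a threshold $\tau_0$, which we enlarge finitely many times. This threshold may depend on $n,K,\Lambda$, but not on $L$, $m$ or the run. An interval $I=[\tau_I,\tau']$ is **short** if $\tau_I$ is late and $\tau'\le2\tau_I$.

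#### Choice of parameters

At switch $i$, write
$$Q_{i+}-Q_{i-}=G_i+\Gamma_i+F_i,$$
where the three terms come from the three lines of $\Phi$. We have $|F_i|\le1$, and $|G_i|$ has a bound independent of $K,\Lambda,L,m$. Let $K$ exceed this bound by 2. Choose $\Lambda$ so that the utilities lie in $[0,1]$ and $|Q_{i\pm}|\le\gamma\Lambda/10$ always. Note that $Q_{i\star}=\Lambda(\lambda_i-\gamma)$.

Put $T_0=LM$, with $L$ so large that $T_0$ is much larger than $\tau_0/\mu$. At a timer, $\psi(\theta_1-\theta_2)$ starts in $[-M/100,M/100]$ and never increases. It decreases at rate $(1+O(\mu^3))/L$ until it reaches $-M$. The timer's value is $-[\pi_1-\varphi]_+/L$. Therefore
$$F_1,\,-F_2,\,-F_3\ge c\ \text{ on }[0,0.9T_0],\qquad F_1=F_2=F_3=0\ \text{ after }1.05T_0.\tag{5}$$

A **window** is an interval $[T,2T]$ with $T=2^\ell\cdot1.2T_0$ for an integer $\ell\ge0$. Let $T_1=2^{\nu+1}\cdot1.2T_0$, where $\nu=O(1)$ is the constant of Lemma 4 below.

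Up to time $T_1$, the logits of the switches and the lock are bounded independently of $m$. For large $m$ we therefore have
$$z_0<\min(\epsilon,z_1,z_2,z_3),\quad\text{and so}\quad\lambda_1=\lambda_2=\lambda_3=0,\qquad\text{on }[0,T_1].\tag{6}$$

#### Three-action states

At a state with actions $1,2,3$, put
$$d=\theta_1-\theta_2,\qquad p=\frac{\pi_1}{\pi_1+\pi_2},\qquad\kappa=\sqrt{\pi_1\pi_2},\qquad W=e^{-3\theta_3/2}.$$
Because the logits sum to zero, (2) gives
$$\pi_3=\frac\kappa W,\qquad\kappa=\frac{1-\pi_3}{2\cosh(d/2)},\qquad\dot W=-\tfrac32\kappa r_3\,(1+O(\mu^3)),\tag{7}$$
$$\begin{aligned}\dot d&=2(1-\pi_3)p(1-p)(Q_1-Q_2)-(2p-1)\pi_3r_3\\&=\kappa\left(\frac{Q_1-Q_2}{\cosh(d/2)}-\frac{r_3\tanh(d/2)}{W}\right).\end{aligned}\tag{8}$$
At switch $i$ we use this notation with a subscript $i$, ordering the actions as $+,-,\star$.

**Lemma 1.** *Suppose that from some time on, for constants $c_0,C_0>0$ and $d_-<d_+$:*

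*(a) $|Q_a|\le C_0$ for all $a$; $Q_1-Q_2\ge1$ when $d<d_-$; and $Q_1-Q_2\le-1$ when $d>d_+$.*

*(b) $Q_3\le\min(Q_1,Q_2)-c_0$.*

*Then, after a bounded delay, $d$ stays within one step of $[d_-,d_+]$ and $W$ grows at least linearly. If (b) is later dropped, $d$ stays there as long as $W$ exceeds a fixed threshold. All bounds depend only on the constants above and a bound on the starting logits.*

*Proof.* In this proof, constants may depend on those data. By (b), $r_3\le-c_0(1-\pi_3)$, so $W$ increases. By (7), $\pi_3/(1-\pi_3)\le1/(2W)$, so $1-\pi_3$ is bounded below.

When $|d|>\max(|d_-|,|d_+|)$, the first line of (8) shows that $|d|$ grows at rate at most $-\dot\theta_3$. Thus $|d|\le C+\frac23\ln W$, and $\cosh(d/2)\le CW^{1/3}$. Now (7) gives $\dot W\ge cW^{-1/3}$, so $W$ passes any given level in bounded time.

Once $W$ is large, the first term in the second line of (8) is at least twice the second in magnitude whenever $d\notin[d_-,d_+]$. Then $d$ moves toward the interval at a speed bounded below, and afterwards cannot leave it by more than one step. This last assertion uses only (a) and a lower bound on $W$. Finally, bounded $d$ gives $\kappa\ge c$, so $\dot W\ge c$ under (b). ∎

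By (6) and the choices of $K$ and $\Lambda$, Lemma 1 applies to the switches up to time $T_1$. So, at late times up to $T_1$,
$$p_i\text{ is within one step of }[\delta,\tfrac23],\qquad z_i\le\mu^2.\tag{9}$$
Put $w_i=W_i/(\gamma\Lambda)$. We have
$$-r_{i\star}=(1-z_i)\big(p_iQ_{i+}+(1-p_i)Q_{i-}+\Lambda(\gamma-\lambda_i)\big).$$
Whenever (9) holds, (7) therefore gives
$$\kappa_i\,(1-2\lambda_i/\gamma)\le\dot w_i\le0.9.\tag{10}$$
The upper bound holds at all times, so $w_i\le\tau$ at late times. Under (9) we also have $\kappa_i\ge0.9\sqrt\delta$. Thus, at late times up to $T_1$,
$$w_i\ge\tfrac12\sqrt\delta\,\tau\qquad(i=1,2,3).\tag{H}$$

By (7) and the last part of Lemma 1, (9) persists beyond $T_1$ for as long as (H) does. **Lemmas 2–4 are asserted up to the first late time at which (H) fails.** The proof of Theorem 1 will show that there is no such time.

#### The cells integrate a signal

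At a cell, define $y$ by $p=(2+\mu y)/3$, and let $\bar y(\tau)=\frac1\tau\int_0^\tau y$. For switch $i$, define
$$U_i(\tau)=\frac1N\int_0^\tau\Big(\sum_{\text{cells after }(i,-)}y\ -\sum_{\text{cells after }(i,+)}y\Big).$$

Let $k$ and $g$ be the probabilities that the cell's first and second hinges belong to $\omega$. Then
$$Q_1=-k+g,\qquad Q_2=2k-\tfrac32g,\qquad Q_3=-3.$$
We have $g=1$ if $p<0.6$ and $g=0$ if $p>0.6$. Since $\pi_1-2\pi_2=(1-\pi_3)\mu y$, a cell after $(i,\pm)$ has $k=1$ if $y>y^*$ and $k=0$ if $y<y^*$, where
$$y^*=\mp\frac{b_i}{x_{i\pm}(1-\pi_3)}.\tag{11}$$

**Lemma 2.** *At late times, every cell has $\pi_3\le\mu^2$ and $y,\bar y=O(1)$. Its variable $y$ increases when $k=0$ and decreases when $k=1$. Moreover, $|\dot U_i|\le203/\delta$. On every short interval $I$,*
$$\int_I\Big(k-\frac1{6\tau}\Big)=O(\mu),\tag{12}$$
$$\int_IG_i=\frac n6\int_I\frac{U_i}{\tau^2}+O\Big(\frac1n\Big),\qquad\int_I|G_i|=O\Big(\frac{n|I|}{\tau_I}+\frac1n\Big).\tag{13}$$

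*Proof.* Action 3 is always worst by at least $3/2$. So $W$ increases and $1-\pi_3\ge c$ from the start. By (9), $y^*=O(1)$ at late times. For large $n$, it follows that $k=0$ when $p<0.6$ and $k=1$ when $p>0.7$. Lemma 1 now shows that, at late times, $p$ is within one step of $[0.6,0.7]$, $W$ grows linearly, and $\pi_3\le\mu^2$.

If $k=0$, then (8) gives $\dot d\ge-\dot\theta_3/6>0$, where $-\theta_3=\frac23\ln W$ grows without bound. If $k=1$, then $p\ge\frac23-O(\mu)$, so $g=0$ and $\dot d\le-1$. Hence $|y|\le1+\sup|y^*|$ at late times, and $g=0$ there.

By (9), $|b_i|\le202+O(\mu^2)$. Together with (11), this gives the bound on $\dot U_i$. Since $|y|\le2/\mu$ at all times, also $\bar y=O(1)$ at late times.

Next we estimate $\pi_3$. At late times,
$$V=-3\pi_3-k\mu y(1-\pi_3),\qquad-r_3=3+V,\qquad\kappa=\frac{\sqrt2}3\Big(1-\frac{\mu y}4+O(\mu^2)\Big).$$
Thus
$$\dot W=\frac3{\sqrt2}\Big(1-\frac{\mu y}4+O(\mu^2)+O(\mu k)\Big).$$
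Equation (8) gives $\dot d\le-k-\dot\theta_3$. As $d$ is bounded and $W=O(\tau)$, the integral of $k$ over late times up to $\tau$ is $O(\ln\tau)$. Integrating $\dot W$, and enlarging $\tau_0$ to absorb the initial segment, we obtain
$$W=\frac{3\tau}{\sqrt2}\Big(1-\frac{\mu\bar y}4+O(\mu^2)\Big),\qquad3\pi_3=\frac2{3\tau}\Big(1+\frac{\mu(\bar y-y)}4+O(\mu^2)\Big).$$
Substitution into (8) and into $V$ yields
$$\dot d=-\frac43\Big(k-\frac1{6\tau}\Big)+O(\mu)\Big(k+\frac1\tau\Big),\tag{14}$$
$$V=-\frac2{3\tau}-\frac{\mu\bar y}{6\tau}-\mu y\Big(k-\frac1{6\tau}\Big)+O(\mu^2)\Big(k+\frac1\tau\Big).\tag{15}$$

The variable $d$ stays in an interval of length $O(\mu)$. Integrating (14) therefore gives first $\int_Ik=O(1)$, and then (12).

Also, $y$ is a function of $d$ and changes by $O(\mu^2)$ per step. So $\int_Iy\,\dot d$ is within $O(\mu^2)\int_I|\dot d|=O(\mu^2)$ of the integral of that bounded function between the endpoint values of $d$. Hence $\int_Iy\,\dot d=O(\mu)$. Multiplying (14) by $y$ and integrating gives
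$$\int_Iy\Big(k-\frac1{6\tau}\Big)=O(\mu).\tag{16}$$

Finally, with sums taken over the cells after the indicated action,
$$G_i=\sum_{(i,+)}V-\sum_{(i,-)}V-\mu\sum_{l=1}^3\frac{\partial b_l}{\partial x_{i+}}\Big(\sum_{(l,+)}k-\sum_{(l,-)}k\Big).$$
Insert (15), and recall that $N\mu=n$ and $N\mu^2=1/n$. The terms $-2/(3\tau)$ cancel. The terms in $\bar y$ sum to $nU_i/(6\tau^2)$. By (12) and (16), the remainder integrates to $O(1/n)$. Taking absolute values after the first cancellation, and using $\int_Ik=O(|I|/\tau_I+\mu)$, gives the second bound in (13). ∎

#### The switches follow the sign of the integral

Put $\xi=n^{-1/3}$.

**Lemma 3.**

*(a) On $[0.09T_0,0.9T_0]$ we have $\sigma=(1,-1,-1)+O(1/n)$.*

*(b) If $\tau\ge1.2T_0$ and $|U_i(\tau)|\ge\xi\tau$, then $\sigma_i=\operatorname{sign}U_i+O(1/n)$.*

*(c) On $[0.1T_0,0.9T_0]$, and from $1.2T_0$ on,*
$$\dot U_i=\frac{b_i}{p_i(1-p_i)}+O(1/n).$$

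*Proof.* Let $\psi_i=\psi(d_i)$, and note that $\psi'(d_i)=1/(2p_i(1-p_i))$. By (9), $\psi_i$ ranges over an interval of length $O(1)$. By (H),
$$|z_ir_{i\star}|\le2\Lambda z_i\le\frac1{\gamma w_i}=O(1/\tau).$$
So (8) and (13) show that the increment of $\psi_i$ over a short interval $I$ is
$$\int_I\Big(\frac{nU_i}{6\tau^2}+(1+O(\mu^2))(F_i+\Gamma_i)+O(1/\tau)\Big)+O(1/n).\tag{17}$$
The wall term $\Gamma_i$ is nonnegative when $p_i<2/3$ and nonpositive when $p_i>\delta$.

Suppose that on some short interval the integrand without its wall term is nonnegative, and that its integral exceeds the length of the range of $\psi_i$ by 1. Then $p_i$ must reach $2/3$ during the interval. After the last step with $p_i\ge2/3$, (17) shows that $\psi_i$ loses at most $O(1/n)$. Hence $\sigma_i=1+O(1/n)$ at the right endpoint. The symmetric statement holds for the lower wall.

For (a), apply this on $[\tau/2,\tau]$. By (5), the timer term has the required sign and magnitude at least $c$. The other non-wall terms are $O(n/T_0)$, and $T_0$ is large.

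For (b), suppose $U_i(\tau)\ge\xi\tau$. Since $\dot U_i=O(1)$, we have $U_i\ge\xi\tau/2$ on $[(1-c\xi)\tau,\tau]$. There the timer terms vanish, and the non-wall integrand is at least $cn\xi/\tau$. Its integral is at least $cn\xi^2=cn^{1/3}$, which suffices. The negative case is symmetric.

For (c), let $I=[(1-C\mu)\tau,\tau]$ with $C$ a large constant. We claim that each switch varies by $O(1/n)$ on $I$. In the first time range this follows from (a). In the second, any net change of $\psi_i$ is achieved, up to two steps, on a subinterval lying strictly between the walls. There $F_i=\Gamma_i=0$, and (17) bounds the change by $O(n\mu+1/n)=O(1/n)$. Consequently each $y^*$ varies by $O(1/n)$ on $I$.

For large $C$, (12) gives $0<\int_Ik<|I|$. At the last step in $I$ with $k>0$ we have $y\ge y^*$, and after that step $y$ increases. At the last step with $k<1$ we have $y\le y^*$, and after that step $y$ decreases. Therefore $y(\tau)=y^*(\tau)+O(1/n)$. By (11),
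$$\dot U_i=\frac{b_i}{1-p_i}+\frac{b_i}{p_i}+O(1/n).\qquad∎$$

#### The switches take turns

**Lemma 4.** *At every time from $1.2T_0$ on, some switch has $\kappa_i\le\sqrt{2\delta}$. Moreover, there is $\nu=O(1)$ such that every window $[T,2T]$ with $T\ge2^\nu\cdot1.2T_0$ satisfies*
$$\int_T^{2T}\kappa_i\ge0.12\,T\qquad(i=1,2,3).$$

*Proof.* Let $Y_i=\frac29U_i$ when $U_i\ge0$, and $Y_i=\delta(1-\delta)U_i$ otherwise. These factors are the values of $p(1-p)$ at the two walls. Put $P_\pm=\sum_i[\pm Y_i]_+$.

At $\sigma=(1,-1,-1)$ we have $b=(4,-202,198)$. Use Lemma 3(a,c) on $[0.1T_0,0.9T_0]$, and $|\dot U_i|\le203/\delta$ at the other late times. Since $0.8\cdot197-0.4\cdot203>70$, we get
$$U_3(1.2T_0)\ge70T_0/\delta,\qquad U_2(1.2T_0)\le-70T_0/\delta.$$
So the first window starts with $3T\le P_\pm(T)\le CT$.

Consider any window with $P_\pm(T)\ge3T$, restricted for now to its initial part on which both $P_\pm\ge T$. Call a time *critical* if $|U_i|<\xi\tau$ for some $i$.

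At a time critical for $i$, the other two coordinates of $U$ have opposite signs and magnitudes at least $T/3$. They keep their signs, with magnitudes at least $T/6$, within distance $cT$ of that time. Throughout this neighborhood, Lemma 3(b) gives
$$b_i=\pm200+2\sigma_i+O(1/n)$$
with a fixed sign. By Lemma 3(c), $U_i$ is monotone there with speed at least 1. Covering the window by $O(1)$ intervals of length $cT$ shows that the critical times have total measure $O(\xi T)$.

At a noncritical time, Lemma 3(b,c) gives $\dot Y_i=b_i+O(1/n)$. One coordinate $i$ has the sign opposite to the other two, so $b_i=4\operatorname{sign}U_i+O(1/n)$. The other two entries of $b$ sum to $-b_i$. Hence $\dot P_+$ and $\dot P_-$ both equal $4+O(1/n)$. All these derivatives are $O(1)$ at critical times, so
$$P_\pm(\tau)=P_\pm(T)+4(\tau-T)+O(\xi T),\qquad Y_i(\tau)-Y_i(T)=\int_T^\tau b_i+O(\xi T).\tag{18}$$

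Thus $P_\pm$ never fall to $T$, and (18) holds on the whole window. Also $P_\pm(2T)\ge3\cdot2T$, so the argument repeats in every window.

At every time in a window, some $U_i\le-T/3$ and some $U_l\ge T/3$. By Lemma 3(b), one switch is within $O(1/n)$ of each wall. This proves the first claim.

By (18), passing to the next window maps the ratio $\rho=P_\pm(T)/T$ to $\rho/2+2+O(\xi)$. After $\nu=O(1)$ windows, this ratio is at most 5, and it remains so. In such a window, $|Y_i(2T)-Y_i(T)|\le15T$.

Write $\langle\cdot\rangle$ for the average over the window. By (18), $|\langle b_i\rangle|\le16$. The definition of $b_i$ then gives
$$|\langle\sigma_{i+1}\rangle-\langle\sigma_{i-1}\rangle|\le0.21\qquad\text{for all }i.$$
Some switch is always near its upper wall, so $\sum_i\langle\sigma_i\rangle\ge-1-O(1/n)$. It follows that $\langle\sigma_i\rangle\ge-0.48$ for each $i$. Concavity of $\sqrt{p(1-p)}$ on $[\delta,2/3]$ gives
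$$\kappa_i\ge\frac{\sqrt2}6(1+\sigma_i)-O(\mu^2).$$
Therefore $\langle\kappa_i\rangle\ge0.12$. ∎

#### The prize is never learned

*Proof of Theorem 1.* On the window ending at $T_1$, equations (6) and (10) give $\dot w_i\ge\kappa_i$. By Lemma 4, $w_i(T_1)\ge0.06\,T_1$.

We show by induction that every window with $T\ge T_1$ starts with $w_i(T)\ge T/20$, and that
$$w_i(\tau)\ge\tau/50\qquad(i=1,2,3)\tag{19}$$
throughout it. Condition (19) is strictly stronger than (H), so the lemmas apply for as long as it holds.

Suppose (19) holds and $\lambda_i>0$ for a switch $i$. By Lemma 4, some switch $l$ has $\kappa_l\le\sqrt{2\delta}$. The opponent is best responding, so $z_i\le z_l$. Using $z_i=\kappa_i/W_i$ and $w_i\le\tau$, we obtain
$$\kappa_i\le\kappa_l\,\frac{w_i}{w_l}\le50\sqrt{2\delta}.$$
Whether or not $\lambda_i$ is positive, (10) and the choice of $\delta$ now give
$$\dot w_i\ge\kappa_i-\frac{100\sqrt{2\delta}}\gamma\ge\kappa_i-\frac1{500}.$$

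Thus $w_i\ge0.048\,T>\tau/50$ for as long as (19) holds in the window. By continuity, (19) cannot fail there. Lemma 4 then gives
$$w_i(2T)\ge(0.05+0.12-0.002)\,T\ge2T/20,$$
which completes the induction.

So (H) never fails, and $z_1,z_2,z_3\le\mu^2\le\epsilon$ from time $T_1$ on. In fact, (19) shows that all three tend to zero. Before $T_1$ we have $z_0<\epsilon$ by (6). By (4), every iterate has exploitability at least $1-3\epsilon$. Replacing $\epsilon$ by $\min(\epsilon/3,1/4)$ proves the theorem. ∎

### A.2 Two Actions

*Proof of Theorem 2.* States with one action can be ignored. At any other state, put
$$d=\theta_1-\theta_2,\qquad p(d)=\frac1{1+e^{-d}},\qquad\Delta_s=q^c(s,1)-q^c(s,2).$$
We have $|\Delta_s|\le\sum_{h\in s}\eta_{-1}(h)\le1$. Update (2) adds $2\alpha^tp(1-p)\Delta_s$ to $d$, which is at most $1/2$ in magnitude.

Let $\pi^*$ be a fully mixed comparison policy, with logit difference $d^*$ and probability $p^*=p(d^*)$ at this state. Define
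$$D(d^*,d)=\int_{d^*}^d\frac{p(u)-p^*}{2p(u)(1-p(u))}\,du\ \ge0 .$$
Its second derivative in $d$ is
$$\frac{(1-p^*)e^d+p^*e^{-d}}2\le1+\cosh d=\frac1{2p(1-p)}.$$
This upper bound changes by a factor at most $e^{1/2}$ during a step. Taylor's theorem gives
$$D(d^*,d^{t+1})\le D(d^*,d^t)-\alpha^t(p^*-p^t)\Delta_s+\tfrac12(\alpha^t)^2\Delta_s^2 .$$

Let $\Psi^t=\sum_sx^*(s)D(d^*_s,d^t_s)$. The sum $\sum_sx^*(s)\Delta_s^2$ is at most the expected number of player 1's decisions under $(\pi^*,\beta^t)$, and hence at most $H$. By (1),
$$\sum_sx^*(s)(p_s^*-p_s^t)\Delta_s=v(\pi^*,\beta^t)-v(\pi^t,\beta^t)\ge f(\pi^*)-f(\pi^t).$$
Therefore
$$\alpha^t\big(f(\pi^*)-f(\pi^t)\big)\le\Psi^t-\Psi^{t+1}+\frac H{2t}.\tag{20}$$

Write $e_t=\operatorname{expl}(\pi^t)$ and $\ell=1+\ln T$. First take $\pi^*$ to be an optimal policy with its probabilities clipped to $[\frac1{2T},1-\frac1{2T}]$. Clipping costs at most $H/(2T)$ in worst-case value. Between $0$ and $d^*$, the integrand defining $D$ has magnitude at most 1, so $D(d^*,0)\le|d^*|\le\ell$. Summing (20) gives
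$$\sum_{t=1}^T\alpha^te_t\le\big(|\mathcal S|+\tfrac32H\big)\ell.\tag{21}$$

To pass to the last iterate we use suffix averages, following Shamir and Zhang [2013] and Lin *et al.* [2016]. Let
$$S_k=\frac1k\sum_{t=T-k+1}^T\alpha^te_t.$$
For $1\le k<T$, take $\pi^*=\pi^{T-k}$, so that $\Psi^{T-k}=0$. Then (20) gives
$$\sum_{t=T-k}^T\alpha^t(e_t-e_{T-k})\le\frac{H(k+1)}{2(T-k)}.$$
Since the learning rates decrease and $e_{T-k}\ge0$,
$$k(S_k-S_{k+1})=S_{k+1}-\alpha^{T-k}e_{T-k}\le\frac H{2(T-k)}.$$
Dividing by $k$ and summing gives $S_1\le S_T+H\ell/T$. As $S_1=e_T/\sqrt T$, the theorem follows from (21). ∎

*Proof of Corollary 1.* The split game has at most $|\mathcal S|(A-1)$ states for player 1, who acts at most $H\lceil\log_2A\rceil$ times in any history. Apply Theorem 2. ∎

### A.3 One Information State

*Proof of Proposition 1.* We track the quantities $e^{-\theta_a}$, which Lattimore [2026] uses to bound logits in stochastic bandits. Center the logits and let $Z^t=\sum_ae^{\theta_a^t}$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
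$$e^{-\theta_a^{t+1}}\le e^{-\theta_a^t}+\frac{\alpha^t}{Z^t}\big(\alpha^t-r^t(a)\big).\tag{22}$$

An optimal policy $\pi^*$ satisfies $\sum_a\pi^*(a)r^t(a)\ge\operatorname{expl}(\pi^t)$. Averaging (22) over $\pi^*$ shows that the partial sums of
$$\frac{\alpha^t}{Z^t}\big(\operatorname{expl}(\pi^t)-\alpha^t\big)$$
are bounded above.

If $\liminf_t\operatorname{expl}(\pi^t)>0$, it follows that $\sum_t\alpha^t/Z^t<\infty$. By (22), every logit is then bounded below. The logits sum to zero, so they are also bounded above, and $Z^t$ is bounded. This contradicts $\sum_t\alpha^t=\infty$. ∎
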